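\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}

\title{Beam Alignment from the Worst User's Interference Report: Minimax Rates and the Value of a Silent Beam}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the interference-constrained beam alignment model of Deng et al., the transmitter receives one noisy number about all protected users: the largest excess of interference over its threshold. Existing guarantees assume that this maximum has a small kernel norm. We ask what can be learned from it under the physical channel model alone, and determine the minimax rates of dynamic regret and constraint violation for $M$ antennas, horizon $T$ and variation budget $B$. The answer depends on the hardware. With quantized phase shifters, $O(M)$ users make the problem essentially as hard as searching exponentially many unrelated beams. With a smooth $d$-dimensional family of full-power beams and arbitrarily many users, the rate is $\tilde\Theta(T^{\frac{d+2}{d+4}}+B^{\frac2{d+6}}T^{\frac{d+4}{d+6}})$. With amplitude control, it is $\sqrt T+B^{1/3}T^{2/3}$ up to logarithms and a polynomial in $M$, whatever the number of users. When the users share a threshold, adding a single silent beam to the unit sphere lowers the static rate from $T^{M/(M+1)}$ to $\sqrt T$.
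\end{abstract}

\section{Introduction}
A millimeter wave transmitter must find a beam that is strong at its own user and weak at everybody else, and it must keep doing so as the channels change. Deng, Zhou, Ghosh, Gupta and Shroff \cite{deng} model this task as a constrained non-stationary bandit. They merge the interference constraints of all protected users into their pointwise maximum, and the transmitter observes only this maximum. They then assume that it lies in a reproducing kernel Hilbert space (RKHS).

One report per slot is attractive when there are many users, but the RKHS assumption hides three difficulties. \textbf{(I) Masking.} The report does not identify the worst user, and an improvement for the other users does not change it. \textbf{(II) Kinks.} The maximum is generally not differentiable where the worst user changes. \textbf{(III) Missing phase.} The reward is a modulus, so it is a convex function that has to be maximized, and the phase that would make it linear is never observed.

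This leads to our question: \textit{Does the physical structure of the channels still help the learner after the maximum has been taken?}

We answer it with no kernel assumption. Our contributions are the following.

\textbf{1) Minimax Rates:} We prove the upper and lower bounds in Table~\ref{tab}. The structure is essentially useless for quantized phase shifters. For smooth full-power codebooks it is worth as much as two derivatives, although the functions have none at their kinks. With amplitude control it gives the parametric rate. No upper bound depends on the number of users.

\textbf{2) Algorithm Design:} For smooth codebooks we perturb posterior sampling inside regions on which the posterior means are almost affine. For amplitude control we combine convex bandit exploration with low-power phase retrieval. Prior-free policies follow by minimax duality. Thus the upper bounds concern statistical difficulty, and we make no claim of computational efficiency.

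\begin{table}[t]
\centering
\caption{Minimax rates, up to logarithms and the factors given in Theorems \ref{thm:q}--\ref{thm:c}}
\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|l}
\hline
Codebook $X$ & Regret and violation\\ \hline
Quantized phases & $\sqrt{|X|T}+(|X|B)^{1/3}T^{2/3}$\\
Linear-array steering & $T^{3/5}+B^{2/7}T^{5/7}$\\
Continuous phases & $T^{\frac{M+1}{M+3}}+B^{\frac2{M+5}}T^{\frac{M+3}{M+5}}$\\
Unit sphere & $T^{\frac M{M+1}}+B^{\frac1{M+2}}T^{\frac{M+1}{M+2}}$\\
Sphere and silence, one threshold & $\sqrt T+B^{1/3}T^{2/3}$\\
Amplitude control & $\sqrt T+B^{1/3}T^{2/3}$\\ \hline
\end{tabular}
\end{table}

\section{Related Work}
\subsection{Beam Alignment}
Bandit methods avoid exhaustive beam search by assuming unimodality \cite{hashemi} or a kernel \cite{deng,dorn}. For a known budget, the bound stated in \cite{deng} has order $\gamma_T^{7/8}B^{1/4}T^{3/4}$, where $\gamma_T$ is the maximum information gain. When the channels are known, a rotation of the phase turns downlink beamforming into a convex program \cite{bengtsson}. Our third theorem exploits this classical observation without knowing the channel. For an unknown, static and unconstrained real channel on the ball, Lattimore and Hao \cite{hao} show that bandit phase retrieval has regret $\tilde\Theta(M\sqrt T)$. Work on several unknown linear constraints \cite{pacchiano,sridharan} lets the learner observe them separately.

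\subsection{Non-stationary and Convex Bandits}
Without constraints, the kernel rate has been improved to $\tilde O((\gamma_TB)^{1/3}T^{2/3})$ \cite{hong}. Near-optimal rates are known for Mat\'ern kernels \cite{takeno} and for adversarial kernel bandits \cite{iwazaki}. These results need a bounded RKHS norm. A function with a kink along a hypersurface belongs to no squared exponential RKHS, and in dimension $d\ge3$ to no Mat\'ern RKHS. Lipschitz bandit methods tolerate kinks, but their static rate is $T^{(d+1)/(d+2)}$ \cite{kleinberg}. We obtain the smaller exponent $(d+2)/(d+4)$. Both of our exponents equal those of a Mat\'ern kernel of smoothness two.

We use the information-theoretic analysis of Russo and Van Roy \cite{russo} and its combination with minimax duality \cite{bdkp}. Measuring change by the entropy of a sequence of optimal actions appears in \cite{min}. Approximate linearity of convex functions is used for exploration in \cite{eldan}, and we invoke a theorem of Lattimore \cite{lattimore} on convex bandits. Our perturbation sets are a functional version of Macbeath regions \cite{macbeath}. Their count, and the use of the Mahler volume, have precedents in polytope approximation \cite{dudley,arya}.

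\section{Problem Statement}
Let $\mathbb B$ and $\mathbb S$ be the unit ball and sphere of $\mathbb C^M$, with $M\ge2$, and let $X\subset\mathbb B$ be a compact codebook. We allow infinite codebooks, which describe high-resolution hardware. An \emph{environment} consists of a finite nonempty set $\mathcal J$ of protected users, thresholds $\xi_j\in[0,1]$, and channels $h_t,h_{t,j}\in\mathbb B$ for $1\le t\le T$, where $T\ge3$. It is fixed in advance and unknown to the learner. As in \cite{deng}, with a unit pilot,
\[
f_t(x)=|h_t^Hx|,\qquad g_t(x)=\max_{j\in\mathcal J}\big(|h_{t,j}^Hx|-\xi_j\big).
\]
Both functions are $1$-Lipschitz and are unchanged when $x$ is multiplied by a unimodular scalar. In slot $t$ the learner picks $x_t\in X$ and observes
\[
r_t=f_t(x_t)+n_t,\qquad c_t=g_t(x_t)+n_t',
\]
where the noises are independent standard Gaussians.

For a distribution $\pi$ write $\pi(u)=\int u\,d\pi$. Let $\pi_t^*$ maximize $\pi(f_t)$ subject to $\pi(g_t)\le0$, and denote the optimal value by $\OPT_t=\OPT(f_t,g_t)$. The dynamic regret and the constraint violation of \cite{deng} are
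\[
R=\sum_{t=1}^T\big(\OPT_t-f_t(x_t)\big),\qquad
V=\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+ .
\]

\section{Constrained Non-stationary Bandit Model without a Kernel}
\subsection{Preliminaries}
\textbf{Regularity Assumptions}: The learner knows $T$ and the parameters $\tau\in(0,1]$ and $B\in[0,T]$ below.

\begin{assumption}[Slater Condition]
For every $t$, $\min_Xg_t\le-\tau$.
\end{assumption}

\begin{assumption}[Variation Budget]
With suprema taken over $X$,
$\sum_{t<T}(\|f_{t+1}-f_t\|_\infty+\|g_{t+1}-g_t\|_\infty)\le B$.
\end{assumption}

The RKHS budgets $B_f,B_g$ of \cite{deng} imply Assumption 2 with $B=B_f+B_g$. Our object of study is
\[
\mathcal M(X)=\inf_{\text{policies}}\ \sup_{\text{environments}}\max\{\E R,\E V\},
\]
where the environments satisfy both assumptions and $|\mathcal J|$ is unrestricted. The letters $c,C$ denote positive universal constants that may change from line to line.

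\textbf{Codebooks}: For an even integer $q$, the \emph{quantized} codebook is
\[
X_q=\{M^{-1/2}(1,\omega_2,\dots,\omega_M):\omega_m^q=1\}.
\]
\emph{Amplitude control} means that $X$ is $\mathbb B$ (a total power limit) or $\mathbb D=\{x:\max_m|x_m|\le M^{-1/2}\}$ (a limit per antenna). The \emph{silent beam} is $x=0$.

\begin{definition}
A codebook $X\subset\mathbb S$ is \emph{smooth of dimension $d\ge1$} if it contains two orthogonal beams and there is a $C^2$ map $\psi:\mathbb R^d\to X$ such that (i) its first and second derivatives are bounded, (ii) every beam is a unimodular multiple of some $\psi(z)$ with $z\in[0,1]^d$, and (iii) the derivative of $z\mapsto\psi(z)\psi(z)^H$ has rank $d$ somewhere.
\end{definition}

The steering beams $\psi(z)=M^{-1/2}(e^{2\pi imz})_{m=1}^M$ have $d=1$. Continuous phase shifters have $d=M-1$. The sphere has $d=2M-2$, as one sees from spherical coordinates on $\{x\in\mathbb S:x_1\in\mathbb R\}$.

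\subsection{Algorithm}
Fix an accuracy $\epsilon\in[1/T,1]$. Algorithm~\ref{alg} assumes that the environment is drawn from a known prior with finite support. Lemma~\ref{lem:red} will remove the prior.

First, we define what is to be learned. Cut the horizon greedily into maximal intervals within which the variation in Assumption 2 is at most $\epsilon$. There are at most $S=1+\lfloor B/\epsilon\rfloor$ of them. For an interval $I$ with first slot $t_I$, draw a beam from $\pi^*_{t_I}$ and round it to a fixed $\epsilon$-net of $X$. Also round $h_{t_I}$ to a fixed $\epsilon$-net of $\mathbb B$. The \emph{target} $Y$ is the list of intervals, rounded beams and rounded channels. Given the environment, it is independent of all that the learner sees. Nets with at most $(3/\epsilon)^{2M}$ points exist, so its entropy satisfies
\begin{equation}\label{eq:ent}
H(Y)\le CSM\log T .
\end{equation}

Second, fix a slot $t$ and the history before it. Write $\E_y$ for the average over the posterior of $Y$. Let $x_y,h_y$ be the entries of $y$ for the interval containing $t$. Let $f_y,g_y$ be the conditional means of $f_t,g_t$ given the history and $Y=y$, and put $\bar f=\E_yf_y$ and $\bar g=\E_yg_y$. Drift and rounding each cost at most $\epsilon$, so
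\begin{equation}\label{eq:post}
\sup_{x\in X}\big|f_y(x)-|h_y^Hx|\big|\le2\epsilon,\qquad \E_yg_y(x_y)\le2\epsilon .
\end{equation}
Under amplitude control we take $\pi_t^*$ to be a point mass. To obtain one, rotate each beam of an optimal distribution so that $h_t^Hx\ge0$ and take the mean. This preserves the reward and, by convexity of $g_t$, feasibility. In this case
\begin{equation}\label{eq:point}
g_y(x_y)\le2\epsilon\quad\text{for every }y.
\end{equation}

Third, define the gap and the information of a distribution $\nu$ on $X$ by
\begin{align*}
\Delta(\nu)&=\max\{\E_yf_y(x_y)-\nu(\bar f),\ \nu(\bar g),\ 0\},\\
\I(\nu)&=\E_y\,\nu\big((f_y-\bar f)^2+(g_y-\bar g)^2\big).
\end{align*}
An \emph{$(A,\Gamma)$-sampler}, where $A,\Gamma\ge1$, returns for every such posterior a distribution $\nu$ with
\begin{equation}\label{eq:sampler}
\Delta(\nu)\le A\big(\epsilon+\Gamma\,\I(\nu)/\epsilon\big).
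\end{equation}
Section~\ref{sec:proof} constructs a sampler for each kind of codebook.

\begin{algorithm}[t]
\SetKwInOut{Input}{Input}
\Input{Prior, accuracy $\epsilon$, an $(A,\Gamma)$-sampler}
\For{$t=1,\dots,T$}{
Form the posterior of $Y$ and the functions $f_y,g_y$\;
Obtain $\nu_t$ satisfying \eqref{eq:sampler}\;
Transmit $x_t\sim\nu_t$ and observe $r_t,c_t$\;}
\caption{Posterior Beam Sampling}\label{alg}
\end{algorithm}

\section{Performance Analysis}
We begin with a finite codebook, as in \cite{deng}. The three theorems are proved in Section~\ref{sec:proof}.

\begin{theorem}[Quantized phases]\label{thm:q}
Let $X$ be $X_q$ or $X_q\cup\{0\}$, let $K=q^{M-2}\ge16$ and let $\tau=1/(2\sqrt M)$. With $\Phi=\sqrt{KT}+(KB)^{1/3}T^{2/3}$,
\[
c\min\Big\{\Phi,\frac{T}{q^2\sqrt M}\Big\}\le\mathcal M(X)\le CM\sqrt{q\log T}\;\Phi .
\]
The lower bound uses only $2q(M-2)$ protected users, with a common threshold.
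\end{theorem}

Here $K=|X_q|/q$, and $\Phi$ is the rate for $K$ unrelated arms \cite{besbes}. Thus, even for static channels and one-bit phases, no choice of kernel can yield a guarantee of the form $\mathrm{poly}(M)\,T^{\alpha}$ with a fixed $\alpha<1$.

\begin{remark}
The maximum is the cause of this exponential cost. Suppose that channels are static and users report separately. There are at most $M^2$ beams $x_i\in X$ such that every $xx^H$ is a combination of the $x_ix_i^H$ with coefficients in $[-1,1]$ (a barycentric spanner \cite{awerbuch}). Estimating each $|h^Hx_i|$ within $\epsilon^2/(2M^2)$ determines $|h^Hx|$ within $\epsilon$ on all of $X$. This takes $O(M^6\epsilon^{-4}\log(M|\mathcal J|T))$ slots for all users together, on any codebook.
\end{remark}

\begin{theorem}[Smooth codebooks]\label{thm:s}
Let $X$ be smooth of dimension $d$, let $\tau\le1/4$, and put $\Psi=T^{\frac{d+2}{d+4}}+B^{\frac2{d+6}}T^{\frac{d+4}{d+6}}$. There are $c_\psi,C_\psi>0$, depending only on the codebook, such that
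\[
c_\psi\Psi\le\mathcal M(X)\le C_\psi\tau^{-1}\Psi\log T .
\]
The lower bound uses $O(T^{\frac{d+1}{d+4}})$ protected users with a common threshold. For steering beams, the served user has one path and each protected user has at most two.
\end{theorem}

The exponents tend to one as the codebook gains dimensions. Yet the largest codebook of all has the parametric rate.

\begin{theorem}[Amplitude control or silence]\label{thm:c}
Let $X$ be $\mathbb B$ or $\mathbb D$, and put $\Psi_0=\sqrt T+B^{1/3}T^{2/3}$. Then
\[
cM^{-1/2}\Psi_0\le\mathcal M(X)\le CM^3\tau^{-4}\log^{3/2}(MT)\,\Psi_0 .
\]
The same bounds hold for $X=\mathbb S\cup\{0\}$ over environments whose users have a common threshold.
\end{theorem}

\begin{corollary}
For fixed $M$, $B=0$, $\tau=1/4$ and a common threshold,
\[
\mathcal M(\mathbb S)=\tilde\Theta\big(T^{\frac M{M+1}}\big),\qquad
\mathcal M(\mathbb S\cup\{0\})=\tilde\Theta\big(\sqrt T\big).
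\]
\end{corollary}

\begin{remark}
The gain does not come from having a known safe beam, since the hard instances for $\mathbb S$ also have one. It comes from time-sharing with silence, which fills in the ball. Time-sharing does not make $X_q$ convex, and Theorem~\ref{thm:q} shows that silence does not help there.
\end{remark}

\section{Proofs of Theorems}\label{sec:proof}
The main work lies in the two samplers of Lemmas \ref{lem:smooth} and \ref{lem:convex}, and in choosing channels whose maximum conceals the best beam. One further point needs care. Since $R$ can be negative, separate Bayesian bounds on $\E R$ and $\E V$ do not give one policy that controls both in every environment. We therefore bound $\E\max\{R,V\}$.

\subsection{Two Reductions}
\begin{lemma}\label{lem:red}
If an $(A,\Gamma)$-sampler exists at accuracy $\epsilon$, then, with $\Lambda=\Gamma M\log T$,
\begin{equation}\label{eq:red}
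\mathcal M(X)\le\frac{CA}\tau\Big(\epsilon T+\frac{\Lambda}{\epsilon}\Big(1+\frac B\epsilon\Big)\Big).
\end{equation}
If the same $A,\Gamma$ work for all $\epsilon\in[1/T,1]$, then
\begin{equation}\label{eq:red2}
\mathcal M(X)\le CA\tau^{-1}\big(\sqrt{\Lambda T}+(\Lambda B)^{1/3}T^{2/3}\big).
\end{equation}
\end{lemma}

\begin{proof}
Step 1): \emph{A pathwise bound.} By Lagrange duality, for each $t$ there is $\phi_t\ge0$ with $f_t-\phi_tg_t\le\OPT_t$ on $X$. Evaluating at a Slater beam gives $\phi_t\le1/\tau$. Hence, for $t\in I$,
\begin{equation}\label{eq:dual}
f_t-\phi_{t_I}g_t\le\OPT_{t_I}+2\epsilon/\tau\quad\text{on }X.
\end{equation}
Define
\begin{align*}
R'&=\sum_I\sum_{t\in I}\big(\OPT_{t_I}+2\epsilon/\tau-f_t(x_t)\big),\\
V'&=\sum_I\Big[\sum_{t\in I}g_t(x_t)\Big]_+ .
\end{align*}
Integrating \eqref{eq:dual} against $\pi_t^*$ gives $R\le R'$. Evaluating it at $x_t$ gives $R'+V'/\tau\ge0$. Since $V\le V'$, we obtain
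\begin{equation}\label{eq:path}
\max\{R,V\}\le R'+2V'/\tau .
\end{equation}

Step 2): \emph{The Bayesian bound.} Run Algorithm~\ref{alg}. For fixed $\nu$, both sides of \eqref{eq:sampler} are continuous in the posterior of the environment, which lies in a compact simplex. After replacing $A$ by $2A$, finitely many $\nu$ therefore suffice, so the choice can be made measurably.

Given the history and $x_t$, each of $r_t,c_t$ is sub-Gaussian with variance proxy $2$. By the Donsker--Varadhan inequality, conditioning on $Y=y$ changes its mean by at most $2\sqrt{\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence of the conditional law from the unconditional one. Thus $\I(\nu_t)$ is at most $8$ times the mutual information between $Y$ and $(x_t,r_t,c_t)$ given the history. The chain rule yields $\E\sum_t\I(\nu_t)\le8H(Y)$, and so
\[
\E\sum_t\Delta(\nu_t)\le CA\big(\epsilon T+\Lambda S/\epsilon\big)
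\]
by \eqref{eq:ent} and \eqref{eq:sampler}. Given the environment, the beam that $Y$ lists for $I$ has mean reward at least $\OPT_{t_I}-2\epsilon$ in each slot of $I$. Therefore
\[
\E R'\le\E\sum_t\Delta(\nu_t)+4\epsilon T/\tau .
\]
Next write $g_t(x_t)=\nu_t(\bar g)+(c_t-\nu_t(\bar g))-n'_t$. The middle terms are sub-Gaussian martingale differences for the learner's filtration, and the last terms are independent Gaussians. For either sequence, a union bound over the at most $T^2$ intervals shows that $\max_I|I|^{-1/2}|\sum_{t\in I}(\cdot)|$ has mean at most $C\sqrt{\log T}$. As $\sum_I\sqrt{|I|}\le\sqrt{ST}$,
\[
\E V'\le\E\sum_t\Delta(\nu_t)+C\sqrt{ST\log T}.
\]
Since $\sqrt{ST\log T}\le\epsilon T+\Lambda S/\epsilon$, \eqref{eq:path} bounds the Bayesian risk $\E\max\{R,V\}$ by the right side of \eqref{eq:red}.

Step 3): \emph{Removing the prior.} On a finite set of environments, the risk vectors of all policies form a convex set, since policies can be mixed. Step 2 holds for every prior. By the separating hyperplane theorem, one policy attains the bound, up to an arbitrarily small error, on the whole finite set.

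The sequences $(f_t,g_t)_{t\le T}$ are totally bounded in the supremum norm, so we may take this set to be a $\delta$-net of all environments. Between $\delta$-close environments, $\max\{R,V\}$ changes pathwise by at most $3\delta T/\tau$, by the argument for \eqref{eq:dual}. The law of the history changes by at most $\delta\sqrt T$ in total variation, by Pinsker's inequality. Since $0\le\max\{R,V\}\le T$, letting $\delta\to0$ proves \eqref{eq:red}.

For \eqref{eq:red2} take $\epsilon=\max\{(\Lambda/T)^{1/2},(\Lambda B/T)^{1/3}\}$, and use $\mathcal M(X)\le T$ if this exceeds one.
\end{proof}

The second reduction is the usual block argument \cite{auer,besbes}, applied to a Lagrangian.

\begin{lemma}\label{lem:holes}
Let $\theta,\epsilon\in(0,1]$, $\phi>0$ and $K\ge4/\theta^2$. Let $f$ be a reward function, and let $g^0,\dots,g^K$ be constraint functions for the same users and thresholds, satisfying Assumption 1. Suppose that there are disjoint sets $U_1,\dots,U_K\subset X$ such that, for $k\ge1$,
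\begin{gather*}
0\le g^0-g^k\le\epsilon\mathbf 1_{U_k},\\
\OPT(f,g^k)\ge\max_X(f-\phi g^0)+\theta\phi\epsilon .
\end{gather*}
If $T\le\frac{\theta^2K}{16\epsilon^2}(1+B/\epsilon)$, then $\mathcal M(X)\ge\frac{\theta\phi}{2(1+\phi)}\epsilon T$.
\end{lemma}

\begin{proof}
Split the horizon into blocks of length $W=\lfloor\theta^2K/(4\epsilon^2)\rfloor$, the last possibly shorter. Use $(f,g^k)$ in each block, with an independent uniform $k\ge1$. The hypothesis gives $T\le W(1+\lfloor B/\epsilon\rfloor)$, and each change costs at most $\epsilon$, so Assumption 2 holds.

Condition on the history before a block of length $n$, and let $N_k$ count its plays in $U_k$. Write $\E_k$ for expectation when the block uses $g^k$. Pinsker's inequality gives $\E_kN_k\le\E_0N_k+\frac{n\epsilon}2\sqrt{\E_0N_k}$. Since $\sum_kN_k\le n$,
\[
\frac1K\sum_k\E_kN_k\le\frac nK+\frac{n\epsilon}2\sqrt{\frac WK}\le\frac{\theta n}2 .
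\]
In each slot, $\OPT_t-f(x_t)+\phi g^k(x_t)\ge\phi\epsilon(\theta-\mathbf 1_{U_k}(x_t))$. Hence $\E[R+\phi V]\ge\theta\phi\epsilon T/2$ on average over these environments, and therefore in one of them.
\end{proof}

\subsection{Proof of Theorem \ref{thm:q}}
\emph{Upper bound.} Let $\nu$ be the posterior law of $x_y$. For $u\in\{f,g\}$, the Cauchy--Schwarz inequality gives
\[
\E_y|u_y-\bar u|(x_y)\le\Big(\I(\nu)\,\E_y\frac1{\nu(\{x_y\})}\Big)^{1/2}\le\sqrt{|X|\,\I(\nu)} .
\]
By \eqref{eq:post} this is a $(3,|X|)$-sampler. Apply \eqref{eq:red2} with $|X|\le2qK$.

\emph{Lower bound.} We build a combination lock, with one group of users for each digit. Let $\mathbf e_m$ be the standard basis and $s=1/(2\sqrt M)$. The served channel is $(\mathbf e_1+\mathbf e_2)/2$, so $f(x)=s|1+\omega_2|$ on $X_q$. For each $m\ge3$ and each $2q$-th root of unity $\zeta$, user $(m,\zeta)$ has channel $(\mathbf e_1+\mathbf e_2+\zeta\mathbf e_m)/2$ and threshold $2s$. Its interference is
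\[
s\,|1+\omega_2+\bar\zeta\omega_m| .
\]
The number $1+\omega_2$ is zero or has an argument that is a multiple of $\pi/q$. Thus the maximum over $\zeta$ equals $f+s$ in \emph{every} group $m$. The resulting constraint is $g^0=f-s$ on $X_q$, with $g^0(0)=-2s$. Any beam with $\omega_2=-1$ gives Assumption 1.

A key $k=(\zeta_3,\dots,\zeta_M)$ is a vector of $q$-th roots of unity, so there are $K$ keys. Let $\epsilon\le s/q^2$. Obtain $g^k$ by multiplying the channels of the users $(m,\zeta_m)$ by $1-\epsilon/(3s)$. Then $0\le g^0-g^k\le\epsilon$. Let $U_k$ contain the beams at which $(m,\zeta_m)$ is the unique maximizer of group $m$ in $g^0$, for all $m$. These sets are disjoint. Outside $U_k$ some group keeps an unchanged maximizer, so $g^k=g^0$ there.

At $w_k=M^{-1/2}(1,1,\zeta_3,\dots,\zeta_M)$, every unchanged user has interference at most
\[
s\sqrt{5+4\cos(\pi/q)}\le s\sqrt{9-8/q^2}\le3s-\epsilon .
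\]
Hence $g^k(w_k)=s-\epsilon$, while $f(w_k)=2s$.

For $X=X_q$ take $\phi=1$, so that $f-\phi g^0=s$. Mixing $w_k$ with a beam that has $\omega_2=-1$ gives
\[
\OPT(f,g^k)\ge\frac{2s^2}{2s-\epsilon}\ge s+\frac\epsilon2 .
\]
For $X=X_q\cup\{0\}$ take $\phi=2/3$, so that $f-\phi g^0\le4s/3$. Mixing $w_k$ with silence gives
\[
\OPT(f,g^k)\ge\frac{4s^2}{3s-\epsilon}\ge\frac{4s}3+\frac{4\epsilon}9 .
\]
In both cases Lemma~\ref{lem:holes} applies with $\theta=1/2$ and $\epsilon=\min\{s/q^2,c\Phi/T\}$. \qed

\subsection{Proof of Theorem \ref{thm:s}}
\emph{Upper bound.} Regard $f_y,g_y,\bar f,\bar g$ as functions on $\mathbb R^d$ through $\psi$. Let $\kappa\ge1$ bound the operator norms of the first two derivatives of $\psi$. For $h\in\mathbb B$, the function
\[
|h^H\psi(z)|=\max_{\vartheta}\re\big(e^{i\vartheta}h^H\psi(z)\big)
\]
is $\kappa$-Lipschitz and becomes convex after adding $\frac\kappa2\|z\|^2$. Both properties survive shifts by constants, maxima and averages. Thus they hold for $f_y,g_y,\bar f,\bar g$, however many users there are. Put
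\begin{align*}
F(z)&=\bar f(z)+\bar g(z)+2\kappa\|z\|^2,\\
Q(z)&=\{v:F(z+v)+F(z-v)-2F(z)\le\epsilon\}.
\end{align*}
Since $F-\kappa\|\cdot\|^2$ is convex, $Q(z)$ is a symmetric convex body on which $2\kappa\|v\|^2\le\epsilon$. We write $|Q|$ for volume.

\begin{lemma}\label{lem:mac}
(a) If $w\in z+Q(z)$, then $Q(w)\subset3Q(z)$.

(b) $\int_{[-1,2]^d}|Q(w)|^{-1}dw\le C_\psi\epsilon^{-d/2}$.
\end{lemma}

\begin{proof}
(a) Let $v\in Q(w)$ and $w'=2z-w$. The point $z\pm v/2$ is the midpoint of $w\pm v$ and $w'$. Therefore
\begin{align*}
F(z+\tfrac v2)+F(z-\tfrac v2)&\le F(w)+\tfrac\epsilon2+F(w')\\
&\le2F(z)+\tfrac{3\epsilon}2 .
\end{align*}
The second difference is convex in $v$ and vanishes at zero, so $v/3\in Q(z)$.

(b) Let $P(w)$ be the compact convex set of all $p$ such that $F(w+v)\ge F(w)+p\cdot v-\epsilon$ for every $v$. We claim that the polar body of $Q(w)$ satisfies
\begin{equation}\label{eq:polar}
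\epsilon\,Q(w)^\circ\subset P(w)-P(w).
\end{equation}
Let $p\in\epsilon Q(w)^\circ$. Then $p\cdot v\le\epsilon$ on $Q(w)$. Outside $Q(w)$, convexity along rays shows that $p\cdot v$ is at most the second difference. So, for all $v$,
\[
p\cdot v-\epsilon-F(w-v)+F(w)\le F(w+v)-F(w).
\]
The left side is concave and the right side is convex, so an affine function $p'\cdot v-b$ lies between them. Setting $v=0$ gives $0\le b\le\epsilon$. The two inequalities now imply $p'\in P(w)$ and $p'-p\in P(w)$, which proves \eqref{eq:polar}.

Mahler's inequality \cite{mahler} states that $|Q||Q^\circ|\ge4^d/(d!)^2$ for symmetric convex bodies. The Rogers--Shephard inequality \cite{rs} gives $|P-P|\le4^d|P|$ for convex bodies. Hence
\[
|Q(w)|^{-1}\le(d!)^2\epsilon^{-d}|P(w)| .
\]
For $w\in[-1,2]^d$, testing with unit vectors $v$ shows that $P(w)$ lies in a fixed ball of radius $C_\psi$. For fixed $p$, the condition $p\in P(w)$ says that $w$ minimizes $F(z)-p\cdot z$ up to $\epsilon$. By strong convexity, such $w$ lie in a ball of radius $\sqrt\epsilon$. Fubini's theorem gives $\int_{[-1,2]^d}|P(w)|\,dw\le C_\psi\epsilon^{d/2}$.
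\end{proof}

\begin{lemma}\label{lem:smooth}
Let $z_y\in[0,1]^d$ represent $x_y$ up to phase. Draw $y$ from the posterior, draw $v$ uniformly from $Q(z_y)$, and let $\nu$ be the law of $\psi(z_y+v)$. This is a $(C_\psi,\epsilon^{-d/2})$-sampler.
\end{lemma}

\begin{proof}
A convex function $D$ on a symmetric convex body $Q$ satisfies
\begin{equation}\label{eq:mean}
|D(0)|\le2^{d+2}\avg_Q|D| .
\end{equation}
Indeed, $D(0)\le\avg_QD$ by Jensen's inequality. Averaging $D(0)\ge2D(v/2)-D(v)$ over $Q$ gives $D(0)\ge-(2^{d+1}+1)\avg_Q|D|$.

Fix $u\in\{f,g\}$, and let $k_y$ be the uniform density on $z_y+Q(z_y)$. The convex function $F_u=\bar u+\kappa\|\cdot\|^2$ has second differences at most those of $F$. If $L$ is a supporting affine function of $F_u$ at $z_y$, then $0\le F_u-L\le\epsilon$ on $z_y+Q(z_y)$. Together with $\kappa\|v\|^2\le\epsilon$ and symmetry, this gives
\[
\Big|\int k_y\bar u-\bar u(z_y)\Big|\le\epsilon .
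\]
The convex function $u_y+\kappa\|\cdot\|^2-L$ equals $u_y-\bar u$ at $z_y$ and is within $\epsilon$ of it on this region. By \eqref{eq:mean},
\[
|u_y-\bar u|(z_y)\le2^{d+2}\Big(\epsilon+\int k_y|u_y-\bar u|\Big).
\]
Let $\bar k=\E_yk_y$, which is supported in $[-1,2]^d$. Lemma~\ref{lem:mac}(a) gives $k_y(w)\le3^d/|Q(w)|$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:mac}(b),
\begin{align*}
\E_y\int k_y|u_y-\bar u|&\le\Big(\I(\nu)\int_{\bar k>0}\frac{\E_yk_y^2}{\bar k}\Big)^{1/2}\\
&\le C_\psi\sqrt{\epsilon^{-d/2}\I(\nu)} .
\end{align*}
Thus $|\E_yu_y(x_y)-\nu(\bar u)|\le C_\psi(\epsilon+\epsilon^{-d/2}\I(\nu)/\epsilon)$ for both $u=f$ and $u=g$. Now use \eqref{eq:post}.
\end{proof}

The upper bound follows from \eqref{eq:red} with
\begin{equation}\label{eq:eps}
\epsilon=\epsilon_0:=\max\{T^{-2/(d+4)},(B/T)^{2/(d+6)}\}.
\end{equation}

\emph{Lower bound.} Let $\varrho(x,u)=\min_\vartheta\|x-e^{i\vartheta}u\|$ be the distance modulo phase. On $\mathbb S$ we have $|u^Hx|=1-\varrho(x,u)^2/2$. Let $x_+,x_-\in X$ be orthogonal, and take $x_+$ as the served channel. Then $f(x_+)=1$ and $f(x_-)=0$.

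Let $\epsilon=c_\psi\epsilon_0$ with $c_\psi$ small, and let $\eta=\sqrt{\epsilon/8}$. Choose an $\eta$-net $N\subset X$ for $\varrho$ with $O(\eta^{-d})$ points. For each $u\in N$ and each $\lceil\pi/\eta\rceil$-th root of unity $\omega$, user $(u,\omega)$ has channel $(u+\omega x_+)/2$ and threshold $3/4$. There are $O(\epsilon^{-(d+1)/2})$ users. The excess interference of user $(u,\omega)$ at $x$ is at most
\begin{equation}\label{eq:user}
\tfrac12f(x)-\tfrac14-\tfrac14\varrho(x,u)^2 .
\end{equation}
Choosing the nearest $u$ and the best $\omega$ gives interference at least $\frac12(1+f(x))(1-\eta^2/2)$. So the resulting constraint $g^0$ satisfies
\begin{equation}\label{eq:flat}
\tfrac12f-\tfrac14-\tfrac\epsilon{16}\le g^0\le\tfrac12f-\tfrac14 .
\end{equation}
In particular, $g^0(x_-)\le-1/4$ and $f-2g^0\le1/2+\epsilon/8$.

The rank condition and the inequality $\|xx^H-uu^H\|_F\le2\varrho(x,u)$ provide $K=\Omega(\epsilon^{-d/2})$ beams $w_k$ at mutual distance at least $6\sqrt\epsilon$. The sets $U_k=\{x:\varrho(x,w_k)\le2\sqrt{2\epsilon}\}$ are disjoint. Obtain $g^k$ by multiplying by $1-\epsilon$ the channels of all users with $\varrho(u,w_k)\le\sqrt{2\epsilon}$. By \eqref{eq:user} and \eqref{eq:flat}, these users never attain the maximum outside $U_k$. Hence $0\le g^0-g^k\le\epsilon\mathbf 1_{U_k}$. At $w_k$, both the changed and the unchanged users have excess at most $\frac12f(w_k)-\frac14-\frac\epsilon2$.

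Put mass $1/4$ on $w_k$, mass $(2+\epsilon-f(w_k))/4\le3/4$ on $x_+$, and the rest on $x_-$. The mean reward is $1/2+\epsilon/4$, and the mean of $g^k$ is at most
\[
\tfrac12\big(\tfrac12+\tfrac\epsilon4\big)-\tfrac14-\tfrac\epsilon8=0 .
\]
Lemma~\ref{lem:holes} therefore applies with $\phi=2$ and $\theta=1/16$. Its conditions on $K$ and $T$ follow from \eqref{eq:eps} when $c_\psi$ is small. \qed

\subsection{Proof of Theorem \ref{thm:c}}
We use the following published result. The reference function in it need not be the mean of $\mu$.

\begin{lemma}[{\cite[Theorem 3]{lattimore}}]\label{lem:lat}
Let $\mathcal K\subset\mathbb R^p$ be a convex body containing a unit ball, let $n$ be a positive integer, and let $m=1/((n+1)\operatorname{diam}(\mathcal K)^2)$. Let $\mathcal F$ be the class of $n$-Lipschitz, $m$-strongly convex functions from $\mathcal K$ to $[0,1]$. For every $\bar\ell\in\mathcal F$ and every finitely supported distribution $\mu$ on $\mathcal F$, there is a distribution $\nu$ on $\mathcal K$ with
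\[
\nu(\bar\ell)-\E_{\ell\sim\mu}\min\ell\le\frac1n+\sqrt{\beta\,\E_{\ell\sim\mu}\nu\big((\ell-\bar\ell)^2\big)},
\]
where $\beta=Cp^4\log(np/m)$.
\end{lemma}

We also need a standard stability estimate for phase retrieval, whose short proof we include.

\begin{lemma}\label{lem:pr}
If $x$ is uniform on $\lambda\mathbb S$, then
\[
\E\big(|h^Hx|-|h'^Hx|\big)^2\ge\lambda^2\varrho(h,h')^2/(8M).
\]
\end{lemma}

\begin{proof}
Let $G=hh^H-h'h'^H$ and $s=\|h\|^2+\|h'\|^2$. We may assume $G\ne0$. Since $\varrho(h,h')^2=s-2|h^Hh'|$,
\[
\|G\|_F^2\ge s^2/2-2|h^Hh'|^2\ge s\,\varrho(h,h')^2/2 .
\]
Apart from zeros, the eigenvalues of $G$ are $l_1\ge0$ and $-l_2\le0$. For a standard complex Gaussian vector $z$, the variable $z^HGz$ is a difference of independent exponentials with means $l_1,l_2$. Hence
\[
\E|z^HGz|=\frac{l_1^2+l_2^2}{l_1+l_2}\ge\frac{\|G\|_F}{\sqrt2}.
\]
Also $\E(|h^Hz|+|h'^Hz|)^2\le2s$. The Cauchy--Schwarz inequality gives $\E(|h^Hz|-|h'^Hz|)^2\ge\varrho(h,h')^2/8$. Rescale using $\E\|z\|^2=M$.
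\end{proof}

\begin{lemma}\label{lem:convex}
For $X\in\{\mathbb B,\mathbb D\}$ and every $\epsilon\in[1/T,1]$, there is an $(A,1)$-sampler with $A=CM^{5/2}\tau^{-3}\log(MT)$.
\end{lemma}

\begin{proof}
The codebook is convex, invariant under phase rotation, and contains $M^{-1/2}\mathbb B$. Every $g_t$ is minimized at zero, so $g_y(0)\le-\tau$. Put $\lambda=\tau/\sqrt M$. Then $\lambda\mathbb B\subset X$, and $g_y\le0$ on $\lambda\mathbb B$.

Step 1): \emph{Aligning the phases.} Choose $y_0$ to minimize $\E_y\varrho(h_y,h_{y_0})^2$, and rotate each $h_y$ to be closest to $h_{y_0}$. This preserves \eqref{eq:post}. Set
\begin{gather*}
\bar h=\E_yh_y,\quad a=\|\bar h\|,\quad b=\lambda a/4,\\
\delta_y=\|h_y-\bar h\|,\quad\sigma^2=\E_y\delta_y^2 .
\end{gather*}
Then $\sigma^2\le\E_y\|h_y-h_{y_0}\|^2\le\E_{y,y'}\varrho(h_y,h_{y'})^2$ for independent $y,y'$. Let $\nu_0$ be uniform on $\lambda\mathbb S$. Lemma~\ref{lem:pr}, \eqref{eq:post} and the triangle inequality in $L^2$ give
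\begin{equation}\label{eq:sigma}
\lambda\sigma/\sqrt{8M}\le\sqrt{2\I(\nu_0)}+4\epsilon .
\end{equation}

Step 2): \emph{An uncertain channel.} Suppose that $\sigma^2\ge\epsilon b$, which includes the case $a=0$. Since $\nu_0(\bar g)\le0$ and $\bar f\ge0$,
\[
\Delta(\nu_0)\le a+\sigma+2\epsilon\le\frac{5\sigma^2}{\lambda\epsilon}+3\epsilon .
\]
By \eqref{eq:sigma} this is at most $CM\lambda^{-3}(\epsilon+\I(\nu_0)/\epsilon)$, as required. From now on assume $\sigma^2<\epsilon b$.

Step 3): \emph{A slice on which the rewards are almost linear.} Define
\[
Z=\{x\in X:\bar h^Hx\in[b,\infty)\},\qquad\eta_y=\min\{2,\delta_y^2/b\}.
\]
Then $\E_y\eta_y\le\epsilon$. For every complex $w$ we have $|1+w|\le1+\re w+|w|^2/2$. Taking $w=(h_y-\bar h)^Hx/\bar h^Hx$ shows that
\begin{equation}\label{eq:lin}
0\le|h_y^Hx|-\re h_y^Hx\le\eta_y\quad\text{on }Z.
\end{equation}

We next find $x_y'\in Z$ with
\begin{equation}\label{eq:comp}
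g_y(x'_y)\le2\epsilon,\qquad\re h_y^Hx'_y\ge|h_y^Hx_y|-\eta_y .
\end{equation}
Rotate $x_y$ so that $\bar h^Hx_y\ge0$. If $x_y\in Z$, take $x_y'=x_y$ and use \eqref{eq:point} and \eqref{eq:lin}. Otherwise take $x'_y=\lambda\bar h/a$. Then $g_y(x_y')\le0$, $\bar h^Hx_y'=4b$, and
\[
|h_y^Hx_y|-\re h_y^Hx'_y\le(b+\delta_y)-(4b-\delta_y)\le\frac{\delta_y^2}{3b}.
\]
The left side is also at most $2$, so \eqref{eq:comp} holds.

Consider the convex functions
\[
\ell_y(x)=\frac{[g_y(x)]_+}\tau-\re h_y^Hx,\quad
\bar\ell(x)=\frac{[\bar g(x)]_+}\tau-\re\bar h^Hx .
\]
By \eqref{eq:post} and \eqref{eq:lin}, on $Z$ we have $|f_y-\re h_y^Hx|\le\eta_y+2\epsilon$ and hence $|\bar f-\re\bar h^Hx|\le3\epsilon$. With \eqref{eq:comp}, this gives
\begin{align}
\min_Z\ell_y&\le-f_y(x_y)+\eta_y+4\epsilon/\tau,\label{eq:l1}\\
\bar\ell&\ge[\bar g]_+/\tau-\bar f-3\epsilon,\label{eq:l2}\\
|\ell_y-\bar\ell|&\le|g_y-\bar g|/\tau+|f_y-\bar f|+\eta_y+5\epsilon.\label{eq:l3}
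\end{align}

Step 4): \emph{Convex exploration.} The set $Z$ lies in a real hyperplane of dimension $2M-1$. Within it, $Z$ contains the ball of radius $1/(4\sqrt M)$ about $\bar h/(2a\sqrt M)$. Apply Lemma~\ref{lem:lat} with $\mathcal K=4\sqrt M\,Z$ and $n=T$. To place our functions in $\mathcal F$, replace each $\ell$ by $(\tau\ell+1)/4\in[0,3/4]$, and add $m/2$ times the squared distance to a fixed point of $\mathcal K$. The added term is at most $1/(2T)$. Since $1/T\le\epsilon$, every distribution $\mu$ of $y$ admits a distribution $\nu$ on $Z$ with
\begin{equation}\label{eq:lat}
\nu(\bar\ell)-\E_\mu\min_Z\ell_y\le\frac{6\epsilon}\tau+\sqrt{\beta\,\E_\mu\nu\big((\ell_y-\bar\ell)^2\big)},
\end{equation}
where $\beta=CM^4\log(MT)$.

We control only the first moment of $\eta_y$, so we separate its scales and recombine them as in \cite[Lemma 4]{lattimore}. Let class $0$ be $\{\eta_y\le\epsilon\}$, and let class $k\ge1$ be $\{2^{k-1}\epsilon<\eta_y\le2^k\epsilon\}$. There are $O(\log T)$ classes. Their posterior masses $p_k$ satisfy $\sum_kp_k2^k\le3$.

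For $p_k>0$, apply \eqref{eq:lat} to the posterior $\mu_k$ conditioned on class $k$, and call the result $\nu^k$. Put $\nu_1=\sum_kp_k\nu^k$ and
\[
\I_k=\E_{\mu_k}\nu^k\big((f_y-\bar f)^2+(g_y-\bar g)^2\big).
\]
By \eqref{eq:l3}, the square root in \eqref{eq:lat} for class $k$ is at most
\[
\sqrt\beta\,\big(\sqrt{2\I_k}/\tau+(2^k+5)\epsilon\big).
\]
Moreover $\sum_kp_k^2\I_k\le\I(\nu_1)$, so $\sum_kp_k\sqrt{\I_k}\le C\sqrt{\I(\nu_1)\log T}$. Average \eqref{eq:lat} over the classes and use \eqref{eq:l1} and \eqref{eq:l2}. With $\alpha=\nu_1([\bar g]_+)\le1$, we get
\begin{multline*}
\E_yf_y(x_y)-\nu_1(\bar f)+\alpha/\tau\\
\le CM^2\tau^{-1}\log(MT)\big(\epsilon+\sqrt{\I(\nu_1)}\big).
\end{multline*}

Step 5): \emph{Restoring feasibility.} Let $\nu$ be silent with probability $\alpha/(\tau+\alpha)$ and follow $\nu_1$ otherwise. Then
\[
\nu(\bar g)\le0,\quad\nu(\bar f)\ge\nu_1(\bar f)-\frac\alpha\tau,\quad\I(\nu)\ge\frac\tau2\I(\nu_1).
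\]
Hence $\Delta(\nu)\le CM^2\tau^{-3/2}\log(MT)(\epsilon+\I(\nu)/\epsilon)$.
\end{proof}

\emph{Upper bound.} For $\mathbb B$ and $\mathbb D$, combine Lemma~\ref{lem:convex} with \eqref{eq:red2}.

With a common threshold, each $u\in\{f_t,g_t,f_y,g_y\}$ satisfies
\[
u(px)=p\,u(x)+(1-p)u(0),\qquad p\in[0,1].
\]
Thus Assumptions 1 and 2 and the values $\OPT_t$ are the same for $\mathbb S\cup\{0\}$ and for $\mathbb B$. In the sampler for $\mathbb B$, replace each $x\neq0$ by $x/\|x\|$ with probability $\|x\|$, and by silence otherwise. This preserves $\Delta(\nu)$ and, by Jensen's inequality, does not decrease $\I(\nu)$. The proof of Lemma~\ref{lem:red} for $\mathbb B$, restricted to policies that use only $\mathbb S\cup\{0\}$, gives the same bound.

\emph{Lower bound.} Take one protected user with zero channel and threshold one. Let $f^\pm$ be the rewards of the channels $\epsilon(\mathbf e_1\pm\mathbf e_2)/\sqrt2$, where $\epsilon=c\max\{T^{-1/2},(B/T)^{1/3}\}$. On each of the three codebooks, $f^+$ and $f^-$ have the same maximum $v\ge\epsilon/\sqrt M$, and $(f^+)^2+(f^-)^2\le v^2$.

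Choose an independent uniform sign in each block of length $\lfloor1/(64\epsilon^2)\rfloor$. For small $c$, Assumption 2 holds. Within a block, the laws under the two signs differ by at most $1/16$ in total variation. So the mean reward per slot is at most $v(1/\sqrt2+1/32)<3v/4$, and $\E R\ge vT/4$. \qed

\section{Conclusion}
We have determined what a report from the worst protected user allows a transmitter to learn. The answer ranges from exhaustive search, through a nonparametric rate, to the parametric rate, and it is decided by the shape of the codebook. Three questions remain open. Our prior-free policies are obtained by duality and use the budget $B$, so efficient and adaptive versions would be valuable. The polynomial factors in Theorem~\ref{thm:c} have not been optimized. Finally, the lower bound of Theorem~\ref{thm:s} lets the number of users grow with $T$, and we do not know the exact dependence on $|\mathcal J|$ for smooth codebooks.

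\end{document}
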